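\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\title{A Short Proof of the Time and Space Bounds for a Fully Sparse
Potential Reduction Method for Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newcommand{\SF}{\mathcal{S}_F}
\newcommand{\LF}{\mathcal{L}_F}
\newcommand{\cA}{\mathcal{A}}

\begin{document}
\maketitle

\begin{abstract}
Srijuntongsiri and Vavasis showed that the gradient and the Hessian-matrix
product of the log-determinant of a sparse matrix cost no more time or space,
up to a constant, than its Cholesky factorization. They deduced that an
iteration of a primal-dual potential reduction method takes $O(n^{5/2})$
operations and $O(n\log n)$ space on a planar semidefinite program. We give a
short proof of these results. As a function of the Cholesky factor $L$, the
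barrier plus any linear term is a sum over the columns of $L$, and the Jacobian
of $L\mapsto LL^T$ is sparse and triangular. One Taylor expansion then yields
closed formulas for the gradient, the Hessian and the maximum-determinant
completion. No algorithm is differentiated, and no elimination tree, clique
tree or prior completion theorem is used.
\end{abstract}

\section{Introduction}

Write $\mathcal{S}^n$ for the real symmetric matrices of order $n$, and put
$U\bullet V=\sum_{ij}U_{ij}V_{ij}$. Data $C,A_1,\ldots,A_m\in\mathcal{S}^n$ and
$b\in\mathbb{R}^m$ define a semidefinite program (SDP)
\begin{equation}\label{primal}
\min\{C\bullet X \;:\; A_p\bullet X=b_p\ (p=1,\ldots,m),\ X\succeq0\}
\end{equation}
and its dual
\begin{equation}\label{dual}
\max\Big\{b^Ty \;:\; \sum_{p=1}^m y_pA_p+S=C,\ S\succeq0\Big\}.
\end{equation}

The slack $S$ inherits any sparsity common to the data, whereas $X$ does not.
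Fukuda et al.\ \cite{fukuda} dealt with this by storing only some entries of
$X$ and appealing to the completion theorem of Grone et al.\ \cite{grone}.
Burer \cite{burer} developed a path-following method on such partial matrices,
and Srijuntongsiri and Vavasis \cite{sv} adapted to them the potential
reduction method of Nesterov and Nemirovskii \cite{nn}.

The main result of \cite{sv}, stated there in prose, is that the gradient and
the Hessian-matrix product of the sparse barrier have the same time and space
complexity as the barrier itself. This leads to a bound of $O(n^{5/2})$
operations and $O(n\log n)$ space per iteration for planar data. We prove these
statements as Theorems \ref{thm_dual} and \ref{thm_iter}. Theorems
\ref{thm_compl} and \ref{thm_primal} supply the facts needed about the primal
barrier, including the completion theorem that \cite{sv} quotes.

The earlier proofs known to us obtain the Hessian product by differentiating a
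program. In \cite{sv}, reverse-mode differentiation is applied twice to the
Cholesky algorithm, and the space bound rests on an inspection, not reproduced
there, of the variables that may be overwritten. See Smith \cite{smith} and
Murray \cite{murray} for this technique. A shorter route first derives the
sparse inverse recurrence of Takahashi et al.\ \cite{takahashi,erisman} and
then linearizes both it and the factorization. Andersen, Dahl and Vandenberghe
\cite{adv}, whose work is the closest to ours, carry this out with update
matrices on the elimination tree; see also \cite{va}. They invert the
recursions to treat completions, and they extract a factorization of the
Hessian as a by-product.

We obtain such a factorization directly, from a change of variables. If $J$ is
the Jacobian of $L\mapsto LL^T$, the Hessian is $J^{-*}BJ^{-1}$ with $B$ block
diagonal. The matrix of $J$ is triangular. Its order is the storage of the
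Cholesky factorization, and its number of entries is, up to a constant, the
operation count of that factorization. Both bounds follow at once.

The ingredients have been used for other purposes. The column splitting
(\ref{split}) and its minimizer (\ref{column}) appear in the work of Sch\"afer,
Katzfuss and Owhadi \cite{sko} on approximate inverse factors, and the
minimizer goes back to Vecchia \cite{vecchia} and to work on preconditioners
such as \cite{ky}. The triangularity of $J$ is familiar from computations with
Wishart distributions; see Roverato \cite{roverato} for chordal patterns. The
Hessian in Cholesky coordinates is a Gaussian Fisher information, which Tan
\cite{tan} treats for dense matrices and some special patterns. Our
contribution is to combine these facts into one proof of the complexity bounds.

Sections \ref{sec_prelim} and \ref{sec_method} fix notation and recall the
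method, and Section \ref{sec_sparse} introduces $J$. The dual and primal
directions are treated in Sections \ref{sec_dual} and \ref{sec_primal}, and
Section \ref{sec_est} adds up the costs. The proof of the derivative bound
occupies Sections \ref{sec_jac} and \ref{sec_deriv}.

\section{Preliminaries on sparse semidefinite programs}
\label{sec_prelim}

Let $F$ be a symmetric set of matrix positions that contains the diagonal and
every position at which $C$ or some $A_p$ is nonzero. Let $\SF$ be the space of
symmetric matrices that vanish outside $F$, and let $\Pi$ set the entries
outside $F$ to zero. Define $\cA:\SF\to\mathbb{R}^m$ by
$(\cA X)_p=A_p\bullet X$. A star denotes an adjoint, so $\cA^*z=\sum_pz_pA_p$.
As usual, the $A_p$ are linearly independent. We write $\nu$ for their total
number of nonzero entries.

The \emph{dual barrier} is $f(S)=-\ln\det S$, for positive definite $S\in\SF$.
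Its gradient and its Hessian $H_S=\nabla^2f(S)$ on $\SF$ are
\[
\nabla f(S)=-\Pi(S^{-1}),\qquad H_SY=\Pi(S^{-1}YS^{-1}).
\]
The operator $H_S$ is positive definite, since $Y\bullet H_SY$ is the squared
Frobenius norm of $S^{-1/2}YS^{-1/2}$.

Only the entries in $F$ enter the linear functions in (\ref{primal}), so from
now on the primal variable is an element $X$ of $\SF$. A \emph{completion} of
$X$ is a matrix $Z\in\mathcal{S}^n$ with $\Pi(Z)=X$. The \emph{primal barrier}
is $g(X)=-\ln\det\hat X$, where $\hat X$ is the positive definite completion of
largest determinant. Section \ref{sec_compl} shows that $\hat X$ is well
defined whenever $X$ has a positive definite completion.

\section{The primal-dual potential reduction method}
\label{sec_method}

Fix $\gamma>0$ and let $\rho=n+\gamma\sqrt n$. The method of \cite{nn,sv}
decreases the potential
\[
\phi(X,S)=\rho\ln(S\bullet X)+g(X)+f(S).
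\]
Suppose that $X$ and $S$ satisfy the linear constraints and lie in the domains
of their barriers, and put $\mu=(S\bullet X)/\rho$. An iteration consists of
the following steps.\footnote{The formulas for $\Delta S_1$ and $\Delta X_2$ in
\cite{sv} have $\ln\det$ in place of the barrier $-\ln\det$. We use the signs
that preserve the linear constraints.}

\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item Find the minimizer $N\in\SF$ of
$(S/\mu+\nabla g(X))\bullet N+\frac12N\bullet\nabla^2g(X)N$
subject to $\cA N=0$.
\item With $\lambda=(N\bullet\nabla^2g(X)N)^{1/2}$, set
\[
\Delta X_1=\frac{N}{1+\lambda},\qquad
\Delta S_1=-\mu\big(\nabla g(X)+\nabla^2g(X)N\big)-S.
\]
\item Find the minimizer $\tilde N$ of
$(X/\mu+\nabla f(S))\bullet\tilde N+\frac12\tilde N\bullet H_S\tilde N$
over the range of $\cA^*$.
\item With $\tilde\lambda=(\tilde N\bullet H_S\tilde N)^{1/2}$, set
\[
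\Delta S_2=\frac{\tilde N}{1+\tilde\lambda},\qquad
\Delta X_2=-\mu\big(\nabla f(S)+H_S\tilde N\big)-X.
\]
\item Move to $(X+h_1\Delta X_1+h_2\Delta X_2,\ S+k_1\Delta S_1+k_2\Delta S_2)$,
choosing the four step lengths by a descent method on $\phi$.
\end{enumerate}

Let $q\ge1$ be the number of trial points at which step (v) evaluates $\phi$
and its gradient. Our subject is the cost of one iteration. The convergence
theory is that of \cite{nn} and plays no part below.

\section{Sparse matrix computation}
\label{sec_sparse}

\subsection{Chordal patterns}

Let $K_j=\{i\ge j:(i,j)\in F\}$ and $s_j=|K_j|$. We take $F$ to include the
fill-in of Gaussian elimination, which means that
\begin{equation}\label{filled}
K_j\times K_j\subseteq F\qquad(j=1,\ldots,n).
\end{equation}
In other words, each $K_j$ is a clique of the graph of $F$. A graph can be
numbered in this way if and only if it is chordal \cite{fg}. Define
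\[
\sigma=\sum_js_j,\qquad \tau=\sum_js_j^2,\qquad \kappa=\sum_Q|Q|^3,
\]
where $Q$ runs over the maximal cliques.

Let $\LF$ be the space of lower triangular matrices that vanish outside $F$.
The $j$th step of the Cholesky algorithm touches only $K_j\times K_j$. Hence a
positive definite $S\in\SF$ has its factor in $\LF$, and the factorization
takes $\Theta(\tau)$ time and $\Theta(\sigma)$ space. These are the quantities
$\mathrm{Time}(L_F)$ and $\mathrm{Space}(L_F)$ of \cite{sv}, while $O(\kappa)$
is the general bound given there for evaluating $g$.

As in \cite{sv}, time counts exact arithmetic operations. Space counts the
numbers stored in addition to the data. Work that depends only on the pattern
is done once, in advance. Locating entries does not change our bounds, because
a static table of size $O(\sigma)$ gives constant-time access to the positions
in $F$ \cite{fks}.

\subsection{The Jacobian of the Cholesky product}
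\label{sec_jac}

Fix $L\in\LF$ with positive diagonal. The derivative of $L\mapsto LL^T$ is
\[
J:\LF\to\SF,\qquad JV=LV^T+VL^T.
\]
Its values lie in $\SF$ because, by (\ref{filled}), $UV^T$ vanishes outside $F$
for all $U,V\in\LF$. We abbreviate $(J^*)^{-1}$ to $J^{-*}$.

\begin{prop}\label{prop_J}
The map $J$ is invertible. Each of $J$, $J^*$, $J^{-1}$ and $J^{-*}$ can be
applied in $O(\tau)$ time and $O(\sigma)$ space.
\end{prop}

\begin{proof}
In both spaces, use as coordinates the $\sigma$ entries $(i,j)$ with
$i\in K_j$, listed in order of increasing $i+j$. The unit matrix with a one at
$(i,j)$ is sent by $J$ to the symmetric matrix with $L_{kj}$ at $(i,k)$ and
$(k,i)$ for each $k\in K_j$, doubled if $k=i$, and zeros elsewhere. The choice
$k=j$ gives the coordinate $(i,j)$ itself, with coefficient $L_{jj}$ or
$2L_{jj}$. Every other choice has $i+k>i+j$. So the matrix of $J$ is triangular
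with positive diagonal.

Its column $(i,j)$ has $s_j$ entries, which makes $\tau$ in all. They are read
from $L$ when needed and are never stored separately. A product or a
substitution with this matrix, or with its transpose, is one pass over the
columns. Finally, $J^*$ differs from the transpose only by a diagonal scaling,
since $\bullet$ counts each off-diagonal coordinate of $\SF$ twice.
\end{proof}

\section{Computing the dual Newton direction}
\label{sec_dual}

Substituting $\tilde N=\cA^*z$ in step (iii) gives the positive definite system
\begin{equation}\label{dualsys}
\cA H_S\cA^*z=\cA\big(\Pi(S^{-1})-X/\mu\big).
\end{equation}
To solve it by conjugate gradients, and then to perform step (iv), we need
$\Pi(S^{-1})$ and products with $H_S$.

\subsection{Derivatives of the barrier}
\label{sec_deriv}

For $X\in\SF$, let $X_j$ be its principal submatrix on $K_j$. For $L,V\in\LF$,
let $l_j$ and $v_j$ be their $j$th columns restricted to $K_j$. Let
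$e=(1,0,\ldots,0)^T$, so that $e^Tl_j=L_{jj}$. Since $LL^T$ is the sum of the
outer products of the columns of $L$, we have
\begin{equation}\label{split}
X\bullet LL^T+f(LL^T)=\sum_{j=1}^n\big(l_j^TX_jl_j-2\ln L_{jj}\big)
\end{equation}
whenever $L$ has positive diagonal.

\begin{prop}\label{prop_key}
Let $L\in\LF$ have positive diagonal, and put $S=LL^T$ and
$D=\mathrm{diag}(1/L_{11},\ldots,1/L_{nn})$.
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
\item $J^*\Pi(S^{-1})=2D$.
\item A matrix $X\in\SF$ equals $\Pi(S^{-1})$ if and only if
$X_jl_j=e/L_{jj}$ for all $j$.
\item Let $X=\Pi(S^{-1})$. Then $J^*H_SJ=B$, where $B:\LF\to\LF$ multiplies
each column $v_j$ by $B_j=2(X_j+ee^T/L_{jj}^2)$.
\end{enumerate}
\end{prop}

\begin{proof}
Take any $X\in\SF$ and $V\in\LF$, and put $G=X-\Pi(S^{-1})$. Replace $L$ by
$L+tV$ in (\ref{split}), so that $LL^T$ becomes $S+tJV+t^2VV^T$. Comparing the
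coefficients of $t$ and of $t^2$ gives
\begin{align}
G\bullet JV&=2\sum_jv_j^T\big(X_jl_j-e/L_{jj}\big),\label{first}\\
G\bullet VV^T+\tfrac12\,JV\bullet H_SJV&=\tfrac12\sum_jv_j^TB_jv_j.
\label{second}
\end{align}
Equation (\ref{first}) with $X=0$ is (a). Since $J$ is onto, $G=0$ if and only
if the left side of (\ref{first}) vanishes for all $V$, which gives (b). When
$G=0$, equation (\ref{second}) says that the self-adjoint operators $J^*H_SJ$
and $B$ have the same quadratic form, which gives (c).
\end{proof}

\begin{thm}[Srijuntongsiri and Vavasis \cite{sv}]\label{thm_dual}
Given $S,Y\in\SF$ with $S$ positive definite, $\nabla f(S)$ and $H_SY$ can be
computed in $O(\tau)$ time and $O(\sigma)$ space.
\end{thm}

\begin{proof}
Factor $S=LL^T$. By Proposition \ref{prop_key},
\[
\Pi(S^{-1})=2J^{-*}D,\qquad H_SY=J^{-*}BJ^{-1}Y.
\]
Proposition \ref{prop_J} covers the three substitutions. The block $B_j$ is
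applied in $O(s_j^2)$ operations, its entries being read from $\Pi(S^{-1})$ and
$L$ when needed.
\end{proof}

The same follows for the function $y\mapsto f(C-\cA^*y)$. With $S=C-\cA^*y$,
its gradient is $\cA\Pi(S^{-1})$ and its Hessian sends $z$ to $\cA H_S\cA^*z$.
Like the function itself, both take $O(\tau+\nu)$ time and $O(\sigma)$ space.

\section{Computing the primal projected Newton direction}
\label{sec_primal}

Put $W=\hat X^{-1}$. We prove below that $W\in\SF$, $\nabla g(X)=-W$ and
$\nabla^2g(X)=H_W^{-1}$. The optimality condition in step (i) is therefore
\[
N=H_WR,\qquad R=W-S/\mu+\cA^*w,
\]
with a multiplier $w\in\mathbb{R}^m$. As in \cite{sv}, the constraint $\cA N=0$
becomes a system of the same form as (\ref{dualsys}):
\begin{equation}\label{primalsys}
\cA H_W\cA^*w=\cA H_W(S/\mu-W).
\end{equation}
Step (ii) then reduces to $\lambda^2=N\bullet R$ and $\Delta S_1=-\mu\cA^*w$.

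\subsection{The maximum-determinant completion}
\label{sec_compl}

To find $W$, we solve the equations of Proposition \ref{prop_key}(b) for $L$
instead of $X$.

\begin{thm}[cf.\ \cite{grone,fukuda}]\label{thm_compl}
A matrix $X\in\SF$ has a positive definite completion if and only if every
$X_j$ is positive definite. In that case define $L\in\LF$ by
\begin{equation}\label{column}
l_j=\frac{X_j^{-1}e}{\sqrt{e^TX_j^{-1}e}}\qquad(j=1,\ldots,n),
\end{equation}
and let $W=LL^T\in\SF$. Then $W^{-1}$ is the unique positive definite
completion of largest determinant.
\end{thm}

\begin{proof}
The condition is necessary because $X_j$ is a principal submatrix of every
completion. If it holds, then $L_{jj}=(e^TX_j^{-1}e)^{1/2}>0$ and
$X_jl_j=e/L_{jj}$. So $\Pi(W^{-1})=X$ by Proposition \ref{prop_key}(b).

Any positive definite completion $Z$ agrees with $W^{-1}$ on $F$, so
$\mathrm{tr}(L^TZL)=W\bullet Z=W\bullet W^{-1}=n$. The arithmetic-geometric
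mean inequality for the eigenvalues gives $\det(L^TZL)\le1$, with equality only
if $L^TZL=I$. That is, $\det Z\le\det W^{-1}$, with equality only if
$Z=W^{-1}$.
\end{proof}

Each $K_j$ lies in a maximal clique, and each maximal clique equals $K_j$ for
its least vertex $j$. The condition of the theorem is thus equivalent to the
usual one, that $X$ be positive definite on every maximal clique.

\subsection{The primal barrier and its derivatives}

\begin{thm}\label{thm_primal}
Let $X$ have a positive definite completion, take $L$ and $W$ from Theorem
\ref{thm_compl}, and form $J$ and $B$ from $L$ and $X$. Then
\[
g(X)=2\sum_j\ln L_{jj},\qquad \nabla g(X)=-W,\qquad
\nabla^2g(X)=H_W^{-1}=JB^{-1}J^*.
\]
The value, the gradient and a Hessian-matrix product can be computed in
$O(\kappa)$ time and $O(\sigma)$ space. For the band pattern
$F=\{(i,j):|i-j|\le\beta\}$ with $\beta\ge1$, the time is $O(n\beta^2)$.
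\end{thm}

\begin{proof}
We have $g(X)=\ln\det W$, which gives the value. By (\ref{column}), $W$ is a
smooth function of $X$. Let a dot denote the derivative in a direction
$\dot X\in\SF$. Since $X\bullet W=n$ is constant,
\[
\dot g=W^{-1}\bullet\dot W=X\bullet\dot W=-W\bullet\dot X,
\]
which gives the gradient. Differentiating $\Pi(W^{-1})=X$ gives
$-H_W\dot W=\dot X$. Hence $\nabla^2g(X)=H_W^{-1}$, and this is $JB^{-1}J^*$ by
Proposition \ref{prop_key}(c).

From $X_jl_j=e/L_{jj}$ and $l_j^TX_jl_j=1$ we get
$B_j^{-1}=\frac12X_j^{-1}-\frac14l_jl_j^T$. So, apart from $O(\tau)$ further
operations, the work consists of two passes that each solve one system with
every $X_j$: one pass for $L$ and one for $B^{-1}$.

Assign each $j$ to a maximal clique $Q\supseteq K_j$. All vertices of $Q$ other
than $j$ are adjacent to $j$, so $K_j=\{i\in Q:i\ge j\}$. Factor $X_{QQ}=TT^T$
with $T$ upper triangular. The trailing block of $T$ on $K_j$ is then a
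triangular factor of $X_j$ (a device also used in \cite{sko}). At most $|Q|$
indices are assigned to $Q$, so the factorization and their solves cost
$O(|Q|^3)$. The same count shows that $\tau\le\kappa$, and the total time is
$O(\kappa)$. One clique is held at a time, and $|Q|^2\le|F|\le2\sigma$.

For a band, we update from one clique to the next, as is done in \cite{sv}. The
set $K_j$ arises from $K_{j+1}$ by deleting at most one index and adding one.
The inverse of a positive definite matrix follows either change in $O(\beta^2)$
operations, by the identity
\[
\begin{pmatrix}a&c^T\\ c&M\end{pmatrix}^{-1}
=\begin{pmatrix}0&0\\ 0&M^{-1}\end{pmatrix}+\frac{uu^T}{a-c^TM^{-1}c},
\qquad u=\begin{pmatrix}1\\ -M^{-1}c\end{pmatrix}.
\]
For a deletion, order the deleted index first and note that the first column of
the left side determines the rank-one term. Thus $X_n^{-1},\ldots,X_1^{-1}$ are
produced in turn in $O(n\beta^2)$ operations. Also $\tau=O(n\beta^2)$.
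\end{proof}

\section{Time and space of one iteration}
\label{sec_est}

We first compare $\kappa$ with $\tau$. Let $\omega=\max_js_j$. The $t$th
largest vertex $j$ of a clique has $s_j\ge t$, so
$\tau\ge1^2+\cdots+\omega^2\ge\omega^3/3$. Since the maximal cliques are among
the $K_j$,
\begin{equation}\label{kappa}
\kappa\le\sum_js_j^3\le\omega\tau\le3^{1/3}\tau^{4/3}.
\end{equation}

We also use two classical results, both of which are used in \cite{sv} as well.
In exact arithmetic, conjugate gradients solve a positive definite system of
order $m$ in at most $m$ steps. Each step takes one matrix-vector product and
$O(m)$ other operations, and $O(m)$ numbers are stored \cite{hs}. Every planar
graph on $n$ vertices has a numbering, found by generalized nested dissection,
whose filled pattern has $\sigma=O(n\log n)$ and $\tau=O(n^{3/2})$ \cite{lrt}.

\begin{thm}\label{thm_iter}
An iteration of the method of Section \ref{sec_method} takes
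$O(m(\tau+\nu)+q\kappa)$ time and $O(\sigma)$ space.

In particular, suppose that the off-diagonal nonzeros of $C,A_1,\ldots,A_m$
together form a planar graph, numbered by nested dissection. If
$\nu=O(n^{3/2})$ and $q=O(\sqrt n)$, an iteration takes $O(n^{5/2})$ time and
$O(n\log n)$ space.
\end{thm}

\begin{proof}
Theorem \ref{thm_primal} gives $W$ in $O(\kappa)$ time. Linear independence
gives $m\le\sigma\le\tau$. By Theorem \ref{thm_dual}, applied at $S$ and at
$W$, the systems (\ref{dualsys}) and (\ref{primalsys}) are set up and solved in
$O(m(\tau+\nu))$ time. The four directions then cost $O(\tau+\nu)$. At a trial
point in step (v), the factorizations of the slack and of the clique
submatrices decide whether the barriers are defined. If they are, Theorems
\ref{thm_dual} and \ref{thm_primal} give $\phi$ and its gradient. Each trial
thus costs $O(\kappa)$. All these computations run in $O(\sigma)$ space and
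pass on only a bounded number of elements of $\SF$, $\LF$ and $\mathbb{R}^m$.

A planar graph has fewer than $3n$ edges, so linear independence gives $m<4n$.
Moreover $\sigma=O(n\log n)$ and $\tau=O(n^{3/2})$, and then $\kappa=O(n^2)$ by
(\ref{kappa}).
\end{proof}

The conditions on $\nu$ and $q$ are implicit in \cite{sv}. There a conjugate
gradient step, which includes applying $\cA$ and $\cA^*$, is charged the cost
of one factorization, and $q$ is taken to be constant on experimental evidence.
For the maximum cut relaxation, $\nu=m=n$.

\section{Concluding remarks}

All the formulas came from the identity (\ref{split}). Its first-order term,
solved for $X$, is the recurrence of Takahashi et al. Solved for $L$, it is the
completion theorem. Its second-order term gives the Hessians of both barriers.
The storage difficulty of reverse-mode differentiation does not arise, since
every coefficient that is needed can be read from $L$ or from $\Pi(S^{-1})$.

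Inequality (\ref{kappa}) replaces the analysis of separators in \cite{sv}. It
also lowers the bound for evaluating the primal barrier on planar data from
$O(n^{5/2})$ to $O(n^2)$, in line with the suspicion expressed there that the
former is not tight. We have not settled the question of \cite{sv} whether
$O(\tau)$ operations suffice for that barrier on every chordal pattern. Nor
does our analysis address rounding errors in the conjugate gradient method.

\begin{thebibliography}{99}

\bibitem{adv} M. S. Andersen, J. Dahl and L. Vandenberghe.
Logarithmic barriers for sparse matrix cones.
\emph{Optim. Methods Softw.} 28 (2013), 396--423. arXiv:1203.2742.

\bibitem{burer} S. Burer.
Semidefinite programming in the space of partial positive semidefinite matrices.
\emph{SIAM J. Optim.} 14 (2003), 139--172.

\bibitem{erisman} A. M. Erisman and W. F. Tinney.
On computing certain elements of the inverse of a sparse matrix.
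\emph{Comm. ACM} 18 (1975), 177--179.

\bibitem{fks} M. L. Fredman, J. Koml\'os and E. Szemer\'edi.
Storing a sparse table with $O(1)$ worst case access time.
\emph{J. ACM} 31 (1984), 538--544.

\bibitem{fukuda} M. Fukuda, M. Kojima, K. Murota and K. Nakata.
Exploiting sparsity in semidefinite programming via matrix completion I:
General framework. \emph{SIAM J. Optim.} 11 (2001), 647--674.

\bibitem{fg} D. R. Fulkerson and O. A. Gross.
Incidence matrices and interval graphs.
\emph{Pacific J. Math.} 15 (1965), 835--855.

\bibitem{grone} R. Grone, C. R. Johnson, E. M. S\'a and H. Wolkowicz.
Positive definite completions of partial Hermitian matrices.
\emph{Linear Algebra Appl.} 58 (1984), 109--124.

\bibitem{hs} M. R. Hestenes and E. Stiefel.
Methods of conjugate gradients for solving linear systems.
\emph{J. Res. Nat. Bur. Standards} 49 (1952), 409--436.

\bibitem{ky} L. Yu. Kolotilina and A. Yu. Yeremin.
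Factorized sparse approximate inverse preconditionings I. Theory.
\emph{SIAM J. Matrix Anal. Appl.} 14 (1993), 45--58.

\bibitem{lrt} R. J. Lipton, D. J. Rose and R. E. Tarjan.
Generalized nested dissection.
\emph{SIAM J. Numer. Anal.} 16 (1979), 346--358.

\bibitem{murray} I. Murray.
Differentiation of the Cholesky decomposition. arXiv:1602.07527, 2016.

\bibitem{nn} Yu. Nesterov and A. Nemirovskii.
\emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem{roverato} A. Roverato.
Cholesky decomposition of a hyper inverse Wishart matrix.
\emph{Biometrika} 87 (2000), 99--112.

\bibitem{sko} F. Sch\"afer, M. Katzfuss and H. Owhadi.
Sparse Cholesky factorization by Kullback--Leibler minimization.
\emph{SIAM J. Sci. Comput.} 43 (2021), A2019--A2046. arXiv:2004.14455.

\bibitem{smith} S. P. Smith.
Differentiation of the Cholesky algorithm.
\emph{J. Comput. Graph. Statist.} 4 (1995), 134--147.

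\bibitem{sv} G. Srijuntongsiri and S. A. Vavasis.
A fully sparse implementation of a primal-dual interior-point potential
reduction method for semidefinite programming. arXiv:cs/0412009, 2004.

\bibitem{takahashi} K. Takahashi, J. Fagan and M.-S. Chen.
Formation of a sparse bus impedance matrix and its application to short circuit
study. In \emph{Proc. 8th PICA Conference}, 1973.

\bibitem{tan} L. S. L. Tan.
Analytic natural gradient updates for Cholesky factor in Gaussian variational
approximation. arXiv:2109.00375, 2021.

\bibitem{va} L. Vandenberghe and M. S. Andersen.
Chordal graphs and semidefinite optimization.
\emph{Found. Trends Optim.} 1 (2015), 241--433.

\bibitem{vecchia} A. V. Vecchia.
Estimation and model identification for continuous spatial processes.
\emph{J. Roy. Statist. Soc. Ser. B} 50 (1988), 297--312.

\end{thebibliography}

\end{document}
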